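\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\bnsel{\mathsf{BN\mbox{-}Sel}}
\def\optsel{\mathsf{Opt\mbox{-}Sel}}
\def\NZ{\mathsf{NZ}}
\def\E{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\Dists{\mathcal{D}}
\def\loss{\mathrm{L}}
\def\lin{\mathsf{Lin}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\begin{document}
\title{Sharp Coherence Thresholds for Evolving Sparse Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angelino and Kanade (2013) showed that $k$-sparse linear functions of $n$
variables can evolve in Valiant's model, through $k$-sparse representations and
in a number of generations independent of $n$, if the pairwise correlations of
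the variables are at most $1/(2k)$. Their mechanism uses selection by
optimization and must start from the zero function.

We determine how far this result can be improved. Both restrictions on the
mechanism can be dropped at every coherence below $1/(2k-1)$. At $1/(2k-1)$
itself, any such mechanism needs $\Omega(n^k)$ offspring, as many as exhaustive
search. With $O(n^d)$ offspring, $1\le d<k$, reaching loss $\epsilon$ at this
coherence takes representations with $\Theta(k(k-d)/\epsilon)$ variables, as many
as when the correlations are arbitrary. If evolution must be monotone from every
starting point, the threshold for $k$-sparse representations drops to exactly
$1/(3k-d-1)$. The lower bounds use no complexity assumptions and allow mutators
with unlimited time and memory.
\end{abstract}

\section{Introduction}

Natural selection gives a lineage very little information about its environment.
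Many variants are tried in each generation, and all that is passed on is the
variant that survived. Valiant's model of evolvability~\cite{Val09} asks which
functions can be acquired through this channel with feasible resources.
Feldman~\cite{Fel08} showed that it can carry any correlational statistical query
algorithm. Later work showed that many details of the model, including the
selection rule and the starting point, make no difference to what can
evolve~\cite{Fel09,KVV10}. These results rely on elaborate representations and
allow polynomially many generations.

Angelino and Kanade~\cite{AK} proposed restricting both resources. Motivated by
transcription networks, in which a gene has few regulators, they asked for
$k$-sparse linear functions to evolve through representations that are sparse at
all times, in a number of generations independent of the number $n$ of
attributes. One of their two mechanisms never uses more than $k$ variables. Its
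guarantee~\cite[Theorem 2]{AK} has three hypotheses: selection picks a nearly best
offspring, the process starts at $0$, and the \emph{coherence} of the
distribution, the largest absolute correlation between two attributes, is at most
$1/(2k)$. We ask which of these are necessary.

\subsection{Correlated Attributes}

The constant $1/(2k)$ comes from the analysis of one greedy algorithm, orthogonal
matching pursuit. At slightly larger coherence that algorithm can choose a wrong
variable. This is weak evidence of a limit on evolution. A mutator can undo its
choices, try several new variables at once, accept temporary losses, and keep a
record of its history in parts of the representation that do not affect the
function computed. One could also give it a few spare variables.

The usual obstruction in sparse recovery does not apply either. At coherence
$1/(2k-1)$, two different $k$-sparse vectors can define the same
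function~\cite{CWX10}. Evolution only has to make the loss small, so either vector
will do. A lower bound must show that a good representation cannot be
\emph{found}.

\subsection{Our Contributions}

Call the largest number of variables in a representation the \emph{width} of a
mechanism. When counting offspring we regard $k$ and the accuracy $\epsilon$ as
constants.

First, we show that attribute-efficient evolution has a discontinuity at coherence
$1/(2k-1)$. Below this value, width $k$ and $O(n)$ offspring suffice, under either
of Valiant's selection rules and from any starting point
(Theorem~\ref{thm:below}). At this value, an attribute-efficient mechanism of
width $k$ needs $\Omega(n^k)$ offspring, which is enough to try every support. More
generally, for $1\le d<k$, a mechanism with $O(n^d)$ offspring needs either
$\Omega(n/\log n)$ generations or width at least
\[ k(k-d)/\epsilon-2k \]
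(Theorem~\ref{thm:at}). Up to a constant factor, this width suffices with no bound
on the correlations (Theorem~\ref{thm:free}). Thus, with linearly many offspring,
replacing $1/(2k)$ by $1/(2k-1)$ raises the optimal width from $k$ to
$\Theta(k^2/\epsilon)$. The lower bound holds for all mutators, tolerances and
sample sizes, even with initialization.

Second, we determine the cost of removing initialization. The mechanism of
Theorem~\ref{thm:below} escapes a bad start by letting the loss rise. If this is
forbidden, the threshold for width $k$ and $O(n^d)$ offspring is
\[ 1/(3k-d-1). \]
Below it, a memoryless mutator lowers the loss in every generation
(Theorem~\ref{thm:swap}). Above it, a mechanism whose loss stays within $\epsilon$
of its initial value or lower must examine $\Omega(n^{d+1})$ offspring in total
(Theorem~\ref{thm:trap}; for selection by optimization we assume samples of at
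least logarithmic size). At the coherence $1/(2k)$ of~\cite{AK}, with $k\ge3$, this
total is $\Omega(n^{k-1})$. The proof also gives the exact coherence threshold for
spurious local minima in noiseless best subset selection, under exchanges of up to
$d$ variables followed by refitting.

\subsubsection*{Related Work}

The condition $\mu<1/(2k-1)$ on the coherence $\mu$ is classical for greedy
pursuit~\cite{Tro04,GV06}, and Claim~\ref{claim:greedy} is that analysis with a
margin. We combine it with two familiar devices: simulating optimization by
repeated beneficial steps, and restarting through neutral
steps~\cite{Val09,Fel08,KVV10}. Theorem~\ref{thm:free} adapts the
Maurey--Jones--Barron greedy argument~\cite{Bar93}. These two theorems serve mainly
to show that Theorem~\ref{thm:at} is tight.

Known hardness results for sparse regression concern running time and rest on
complexity assumptions. They include hardness of approximating the
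sparsity~\cite{FKT15}, optimality of exhaustive search~\cite{GV21}, and a recent
barrier in terms of the condition number~\cite{LMW26}. Negative correlations have
been used to hide a support in reductions from sparse PCA~\cite{BDT24}. Our
instances are easy for a learner who sees the examples, and are hard because of
selection. The proof resembles the standard argument that narrow DNF formulas have
low average sensitivity (see~\cite{OD14}). We know of no earlier coherence lower
bound for general evolutionary mechanisms.

Monotone evolution was defined by Feldman~\cite{Fel09}. Kanade, Valiant and
Vaughan~\cite{KVV10} formulated the strict and approximate versions that we use.
They also showed that, for Boolean classes and unrestricted representations,
approximate monotonicity can always be arranged. Local search by exchanges has been
studied in~\cite{VB13,GZ17,HM18}. The restricted isometry guarantees for single
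exchanges in~\cite{JTD11,AS20} imply coherence conditions of order $1/k$, with
smaller constants than ours. Closest to our second threshold is the work of Herzet
et al.~\cite{HSIG13}, who proved the sharp condition $\mu<1/(2k-a+b-1)$ for pursuit
started from $a$ right and $b$ wrong variables. There the wrong variables are
retained, so the support grows beyond $k$. The equicorrelated Gram matrix in our
trap is the one used in~\cite{CWX10,HSIG13}, at a different correlation. The main
new ingredient is the matching exchange inequality, Claim~\ref{claim:swap}.

\subsubsection*{Organization}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:first} establishes the
first threshold and Section~\ref{sec:second} the second.
Section~\ref{sec:conclusion} lists what remains open. All supporting claims are
proved in the appendix.

\section{Model and Preliminaries}
\label{sec:model}

\subsection{The Evolvability Framework}

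We use the formulation of~\cite{AK}. A representation $r$ is a string that
determines a linear function $x\mapsto w\cdot x$ on $\reals^n$. It may contain any
other information as well. As in~\cite{AK}, we ignore questions of finite precision.
Given an ideal function $f$ and a distribution $D$, the loss is
$\loss(r)=\loss(w)=\E_{x\sim D}[(w\cdot x-f(x))^2]$.

In each generation, a randomized \emph{mutator} receives the parent $r$ and the
accuracy $\epsilon$, and returns a non-empty multiset of at most $m$
\emph{offspring}. One fresh sample of size $s(r,\epsilon)$ is drawn from $D$ and
used to compute the empirical loss $\hat\loss$ of the parent and of every
offspring. The next parent, or \emph{survivor}, is drawn uniformly from a
\emph{pool} of offspring. For a tolerance $t=t(r,\epsilon)>0$, the pool is given by
one of two rules.
\begin{enumerate}
\item $\bnsel$: The pool consists of the beneficial offspring, those with
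$\hat\loss(r')\le\hat\loss(r)-t$. If there are none, it consists of the neutral
offspring, those with $|\hat\loss(r')-\hat\loss(r)|<t$.
\item $\optsel$: Let $o$ be the least empirical loss of an offspring. If
$o\le\hat\loss(r)+t$, the pool consists of the offspring with
$\hat\loss(r')\le o+t$. Otherwise it is empty.
\end{enumerate}
Evolution halts and fails if the pool is empty. An algorithm has \emph{width} $K$
if each of its representations has at most $K$ non-zero weights.

\begin{definition}
An algorithm \emph{evolves} a class of functions under a class of distributions in
$g$ generations if, for every $f$ and $D$ in these classes and every starting
representation $r_0$, with probability at least $1-\epsilon$ one of
$r_0,\dots,r_g$ has loss at most $\epsilon$. It does so \emph{with initialization}
if this is required for just one fixed $r_0$. It is \emph{attribute-efficient} if
$g$ is independent of $n$, $s$ is polylogarithmic in $n$, and both are polynomial
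in the remaining parameters.
\end{definition}

\begin{definition}[cf.~\cite{KVV10}]
Evolution is \emph{quasi-monotone} if the event of success also requires
$\loss(r_j)\le\loss(r_0)+\epsilon$ until loss $\epsilon$ is reached. It is
\emph{strictly monotone} if it requires the loss to fall by an inverse polynomial
amount in every generation until then.
\end{definition}

\subsection{Sparse Linear Functions}

Throughout, $k\ge2$. We identify a linear function with its weight vector $w$, and
write $\NZ(w)$ for its support and $e^i$ for the $i$th unit vector. The ideal
function belongs to
\[ \lin^k=\{w\in[-1,1]^n : |\NZ(w)|\le k\}. \]
Any other bound on the weights reduces to this one by scaling. We put
$\ip{w}{w'}=\E_D[(w\cdot x)(w'\cdot x)]$ and $\norm{w}^2=\ip{w}{w}$, so that
$\loss(w)=\norm{f-w}^2$. We also write $|w|_1=\sum_i|w_i|$. The \emph{$\rho$-grid}
is the set of multiples of $\rho$ in $[-1,1]$. Rounding to it is always towards
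zero, and so never enlarges a support.

\subsubsection*{Distribution Classes}

\begin{definition}
$\Dists(\mu,G)$ is the class of distributions on $[-G,G]^n$ such that
$\norm{e^i}\le1$ for all $i$ and $|\ip{e^i}{e^j}|\le\mu\norm{e^i}\norm{e^j}$ for all
$i\ne j$.
\end{definition}

This class contains the $\mu$-incoherent $(\Delta,G)$-nice distributions
of~\cite{AK}, for every $\Delta$. Our hard distributions have mean zero, unit
variances and $G=3$, so they are $(1,3\sqrt n)$-nice in the terminology of that
paper. Both our upper and our lower bounds therefore apply to its setting.

\begin{lemma}\label{lem:basic}
Let $f\in\lin^k$ and $D\in\Dists(\mu,G)$, and consider only vectors with
$|w|_1\le k$.
\begin{enumerate}
\item $\loss(w)\le4k^2$, and $|\loss(w)-\loss(w')|\le4k|w-w'|_1$.
\item A sample size $s=O(k^4G^4\tau^{-2}\log(2gm/\epsilon))$ ensures that, with
probability at least $1-\epsilon$, all empirical losses in $g$ generations are
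within $\tau$ of the true losses.
\end{enumerate}
\end{lemma}

In the upper bounds we specify $\tau$, choose $s$ by this lemma, and assume that
the estimates are this accurate.

\section{Evolving Sparse Linear Functions near Coherence $1/(2k-1)$}
\label{sec:first}

\subsection{Evolution Below the Threshold}
\label{sec:below}

Suppose that $\delta=1-(2k-1)\mu>0$, and set $\beta=\delta\epsilon/(4k^2)$ and
$\rho=\beta/(20k^2)$. For $b\in\lin^k$, let $N(b)$ consist of $b$ and all vectors
in $\lin^k$ obtained by resetting one coordinate of $b$ to a value on the
$\rho$-grid.

A representation holds its weight vector $w\in\lin^k$, a counter, and a \emph{base}
$b$ that differs from $w$ in at most one coordinate. The counter advances in every
offspring and drives the following cycle.
\begin{enumerate}
\item \emph{Resetting}: For $\lceil1/\rho\rceil$ generations there is a single
offspring, in which each $w_i$ has moved towards $0$ by $\min\{\rho,|w_i|\}$.
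\item \emph{Searching}: There follow $\lceil k^2/\beta\rceil$ rounds of
$\lceil16k^2/\beta\rceil+1$ generations each. At the start of a round, $b$ is set
to the current $w$. Throughout the round, the offspring are the members of $N(b)$.
\end{enumerate}
A representation whose counter is out of range, or which is searching with
$w\notin N(b)$, is treated as being at the start of the cycle.

\begin{claim}\label{claim:greedy}
Let $b\in\lin^k$ satisfy $\NZ(b)\subseteq\NZ(f)$ and $\loss(b)>\epsilon$. If
$w\in N(b)$ has loss within $2\beta$ of the minimum over $N(b)$, then
$\NZ(w)\subseteq\NZ(f)$ and $\loss(w)\le\loss(b)-\beta$.
\end{claim}

\begin{theorem}\label{thm:below}
Let $\mu=(1-\delta)/(2k-1)$ with $\delta>0$. Under either selection rule, and
without initialization, $\lin^k$ is attribute-efficiently evolvable under
$\Dists(\mu,G)$ with width $k$. Both $g$ and $m/n$ are bounded by polynomials in
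$k$, $1/\delta$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Take $t=\beta/2$ and $\tau=\beta/8$. A resetting step changes the empirical loss by
at most $4k^2\rho+2\tau<t$. In a searching step the parent's own vector is among the
offspring. Hence evolution never fails.

Within a round, consider the gap $\loss(w)-\min_{N(b)}\loss\le4k^2$. Under $\optsel$
it is at most $t+2\tau$ after every generation. Under $\bnsel$, a beneficial
survivor reduces it by at least $t-2\tau=\beta/4$. If no offspring is beneficial,
the gap is at most $t+2\tau$, and the survivor's gap is at most
$2t+4\tau\le2\beta$. Under either rule the round thus ends with gap at most
$2\beta$.

After at most one incomplete cycle, a full resetting phase brings $w$ to $0$, where
the loss is at most $k^2$. By Claim~\ref{claim:greedy}, each subsequent round keeps
the support inside $\NZ(f)$ and lowers the loss by $\beta$, until the loss is at most
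$\epsilon$. Evolution therefore succeeds within two cycles.
\end{proof}

\begin{remark}\label{rem:init}
With initialization at $0$ and $\optsel$, the same claim shows that the memoryless
mutator $w\mapsto N(w)$ succeeds and is strictly monotone.
\end{remark}

\subsection{Evolution at the Threshold}
\label{sec:at}

Now let $\mu=1/(2k-1)$, $1\le d<k$ and $n=kM$. We hide the $k$ relevant variables
among many groups of decoys, each of which imitates $d$ of them exactly.

Partition $[n]$ into $M$ ordered \emph{blocks} of size $k$. Each block has a
\emph{state}, a subset of its $k$ positions, and the variables at these positions
are \emph{active}. To generate an example, draw independent uniform signs $z$,
$\xi_i$ and $\xi_i'$ for $i\in[n]$. Let $\bar\xi_i$ be the average of $\xi$ over the
whole block containing $i$, and set
\begin{equation}\label{eq:example}
x_i=\begin{cases}\sqrt\mu\,z+\sqrt{2k\mu}\,(\xi_i-\bar\xi_i)&\text{if $i$ is active,}\\
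\xi_i'&\text{otherwise,}\end{cases}
\qquad\qquad y=k\sqrt\mu\,z .
\end{equation}
In the \emph{null world}, the partition is uniformly random and the states are
independent uniform $d$-subsets. The \emph{planted world} is obtained from it by
choosing a block $T$ uniformly and independently, and making all of $T$ active.
There $y=\sum_{i\in T}x_i$, and this is the ideal function. In the null world $y$ is
not a linear function of $x$. We can nevertheless run any evolutionary algorithm in
it, by computing empirical losses from $(w\cdot x-y)^2$.

\begin{claim}\label{claim:instance}
Every planted world has mean zero and unit variances, and belongs to
$\Dists(\mu,3)$. If $|\NZ(w)|\le K$ and $\NZ(w)\cap T=\emptyset$, then
$\loss(w)>k(k-d)/(K+2k)$.
\end{claim}

Fix an algorithm of width $K$ and a start $r_0$. List the offspring of each
generation in random order, and take the survivor to be the first member of the
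pool. This does not change the law of the process. The \emph{leader} of a
generation is the first offspring of least empirical loss. A run \emph{notices} $T$
at generation $j\ge1$ if the support of the leader or of the survivor meets $T$. It
notices $T$ at generation $0$ if the support of $r_0$ does. An offspring
\emph{exposes} a block if its support contains more than $d$ variables of that block.

For $A\subseteq[k]$, let $\mathcal R_A$ be the run in which the state of $T$ is
replaced by $A$. We couple these runs by using the same partition, the same states
outside $T$, and, in each generation, the same coins for mutation and ordering and
the same infinite sequence of signs for the examples. The planted run is
$\mathcal R_{[k]}$. The null run is $\mathcal R_A$ with $A$ the original state of $T$.

The null run is independent of which block is $T$, so it rarely notices $T$. The
next claim transfers this to the planted run, unless $T$ is exposed. The one after
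it bounds the probability of exposure.

\begin{claim}\label{claim:transfer}
The following hold for every outcome of the randomness.
\begin{enumerate}
\item If neither $\mathcal R_A$ nor $\mathcal R_{A'}$ notices $T$ by generation $j$,
they have the same survivors through generation $j$.
\item If the planted run first notices $T$ at generation $j$, and none of its
offspring in that generation exposes $T$, then some $\mathcal R_A$ with $|A|=d$
notices $T$ by generation $j$.
\end{enumerate}
\end{claim}

\begin{claim}\label{claim:expose}
Let $\pi=gm\binom{k}{d+1}(2K/n)^{d+1}$. The probability that an offspring in the
first $g$ generations of the null run exposes $T$ is $O(\pi+g\log(mn)/M)$.
\end{claim}

\begin{theorem}\label{thm:at}
Let $1\le d<k$, $g\ge1$, and let $n$ be a multiple of $k$. Consider any algorithm
with width $K$ and at most $m$ offspring per generation, under either selection
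rule and from any start. There are $D\in\Dists(1/(2k-1),3)$ and an ideal function
$f$, equal to a sum of $k$ variables, such that
\[
\Pr\left[\min_{j\le g}\loss(r_j)\le\frac{k(k-d)}{K+2k}\right]
\le 2^{O(k)}\left(\frac{g\,(K+\log(mn))}{n}+gm\Big(\frac Kn\Big)^{d+1}\right).
\]
In particular, fix $k$, $K$ and $\epsilon\le1/3$. For algorithms that evolve $\lin^k$
under this class, even with initialization, the following hold.
\begin{enumerate}
\item If $K\le k(k-d)/\epsilon-2k$ and $m=O(n^d)$, then $g=\Omega(n/\log n)$.
\item If $K=k$ and $g$ is independent of $n$, then $m=\Omega(n^k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the null run, the supports of $r_0$ and of the first $g$ leaders and survivors
meet at most $(2g+1)K$ blocks. This run therefore notices $T$ by generation $g$ with
probability at most $(2g+1)K/M$. The original state of $T$ is uniform and is
independent of the runs $\mathcal R_A$, so
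\[
\sum_{|A|=d}\Pr[\mathcal R_A\text{ notices $T$ by generation }g]
\le\binom kd\frac{(2g+1)K}{M}.
\]
Suppose that none of these runs notices $T$ by generation $g$, but that the planted
run first does so at generation $j\le g$. By part 2 of Claim~\ref{claim:transfer},
an offspring of that generation exposes $T$. By part 1, the null run has the same
parent at that point, and so produces the same offspring. The probability of this is
bounded in Claim~\ref{claim:expose}.

Adding the two bounds, the planted run notices $T$ with at most the probability in
the statement. By averaging, this holds in some fixed planted world. If $T$ is not
noticed, Claim~\ref{claim:instance} applies to each of $r_0,\dots,r_g$.

For item 1, we have $\epsilon\le k(k-d)/(K+2k)$, and the bound is $O(g\log n/n)$. For
item 2, take $d=k-1$, so that $k(k-d)/(K+2k)=1/3$. If $m\le n^k$, the bound is
$o(1)+O(m/n^k)$.
\end{proof}

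\begin{remark}
A learner who sees the examples has no difficulty with these instances. From
$O(k^2\log n)$ examples it can find all negatively correlated pairs, and $T$ is the
only $k$-clique that they form.
\end{remark}

Item 2 is tight, since $O(n^k)$ offspring can list all grid vectors in $\lin^k$. The
width in item 1 is also tight, within a factor of $10$ when $\epsilon\le1/4$. This
remains true for $\mu=1$, which puts no restriction on the correlations.

\begin{theorem}\label{thm:free}
Let $1\le d<k$. Using $\optsel$ and initialization, $\lin^k$ is attribute-efficiently
evolvable under $\Dists(1,G)$ with $O(n^d)$ offspring and width at most
$d+4k(k-d)/\epsilon$.
\end{theorem}

\begin{proof}
Let $V=2k(k-d)/d$ and $g=\lceil2V/\epsilon\rceil$, and choose $\rho,t,\tau$ so that
$4k^2\rho=t=2\tau=V/(3g^2)$. Start at $0$ and keep a counter. In generation $j\le g$,
the offspring of $w$ are $w$ itself and the vectors $(1-1/j)w+ku/(dj)$, for all
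$d$-sparse $u$ on the $\rho$-grid. Afterwards $w$ is left unchanged. All these vectors
have $|w|_1\le k$ and at most $dg\le d+4k(k-d)/\epsilon$ variables.

Fix a $k$-set containing $\NZ(f)$. Let $u$ be the restriction of $f$ to a uniform
$d$-subset of it, and let $v=ku/d$. Then $\E v=f$. Since $\norm{f_ie^i}\le1$, the
variance formula for sampling without replacement gives
$\E\norm{v-f}^2\le k^2(k-d)/(d(k-1))\le V$. Hence
\[ \E\,\loss\big((1-1/j)w+v/j\big)\le(1-1/j)^2\loss(w)+V/j^2. \]
Rounding $u$ and selecting a survivor add at most $4k^2\rho+t+2\tau\le V/j^2$. So
$j^2\loss(r_j)\le(j-1)^2\loss(r_{j-1})+2V$, and $\loss(r_g)\le2V/g\le\epsilon$.
\end{proof}

\section{Evolving Sparse Linear Functions Monotonically}
\label{sec:second}

Below coherence $1/(2k-1)$ we can have an arbitrary start
(Theorem~\ref{thm:below}) or monotonicity (Remark~\ref{rem:init}). We now ask for
both, with width $k$. In this section $1\le d<k$ and $\nu=\mu/(1+\mu)$.

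\subsection{Evolution Below Coherence $1/(3k-d-1)$}
\label{sec:swap}

Suppose that $\delta=1-(3k-d-1)\mu>0$, and let $\rho=\delta\sqrt\epsilon/(16k^3)$. A
representation is simply a vector $w\in\lin^k$. The mutator extends $\NZ(w)$ to a
$k$-set $S$ by any fixed rule. It outputs every vector in $\lin^k$ that lies on the
$\rho$-grid and has at most $d$ variables outside $S$.

We must show that one of these is always an improvement. The idea is to change $w$
so that every coordinate of the error $f-w$ shrinks without changing sign. For such
a move, the worst signs of the correlations can be identified term by term. What
remains is an inequality about non-negative numbers.

\begin{claim}\label{claim:swap}
Let $D\in\Dists(\mu,G)$ and $f,w\in\lin^k$, and let $S\supseteq\NZ(w)$ have size $k$.
There is $w'\in\lin^k$ with $|\NZ(w')\setminus S|\le d$ and
$\loss(w')\le(1-\delta\nu d/k)\loss(w)$.
\end{claim}

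\begin{theorem}\label{thm:swap}
Let $\mu=(1-\delta)/(3k-d-1)$ with $\delta>0$. Under either selection rule, and
without initialization, $\lin^k$ is strictly monotonically and attribute-efficiently
evolvable under $\Dists(\mu,G)$ with width $k$. The number of generations is
polynomial in $k$, $1/\delta$ and $1/\epsilon$, and
$m\le n^d(k/(\delta\epsilon))^{O(k)}$.
\end{theorem}

\begin{proof}
The classes grow with $\mu$, so we may assume $\mu\ge1/(3k)$, and hence
$\nu\ge1/(4k)$. Suppose $\loss(w)>\epsilon$. Claim~\ref{claim:swap} gives $w'$ with
$\norm{f-w'}\le(1-\delta/(8k^2))\norm{f-w}$. Rounding moves $w'$ by at most
$k\rho\le\delta\norm{f-w}/(16k^2)$. Some offspring therefore improves the loss by at
least $\alpha=\delta\epsilon/(16k^2)$. With $t=\alpha/2$ and $\tau=\alpha/8$, under
either rule the pool is non-empty and each of its members improves the loss by at
least $\alpha/4$. Evolution succeeds within $\lceil16k^2/\alpha\rceil$ generations.
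Finally, $m\le n^d(2/\rho+1)^{k+d}$.
\end{proof}

\subsection{Evolution Above Coherence $1/(3k-d-1)$}
\label{sec:trap}

For the lower bound it is enough to treat $1/(3k-d-1)<\mu<1/(2k-1)$. In this range
$1/3<k\nu<1/2$. Let $S=[k]$, let $T$ be a $k$-set disjoint from $S$, and let
$f=\sum_{i\in T}e^i$. Define $\sigma\in\reals^{S\cup T}$ to be $1$ on $T$ and $-1$ on
$S$. For a vector $\xi$ of independent uniform signs, put
\[
x_{S\cup T}=\sqrt{1+\mu}\,\Big(\xi-c\,\frac{\sigma\cdot\xi}{2k}\,\sigma\Big),
\qquad c=1-\sqrt{1-2k\nu}.
\]
The other variables are independent uniform signs. Call this distribution $D_T$. Its
covariance on $S\cup T$ is $(1+\mu)I-\mu\sigma\sigma^\top$, and
$|x_i|\le2\sqrt{1+\mu}<3$. Thus it has unit variances and lies in $\Dists(\mu,3)$.
Define
\[
w^0=\frac{k\nu}{1-k\nu}\sum_{i\in S}e^i,\qquad
\kappa=\min\{1/9,\ (3k-d-1)\mu-1,\ 1-(2k-1)\mu\}>0 .
\]
The non-zero weights of $w^0$ lie between $1/2$ and $1$. As before, a vector
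\emph{exposes} $T$ if it uses more than $d$ variables of $T$.

\begin{claim}\label{claim:trap}
Under $D_T$, the vector $w^0$ minimizes the loss among vectors supported in $S$, and
$\loss(w^0)\ge\kappa$. If $w$ is $k$-sparse, is not supported in $S$ and does not
expose $T$, then $\loss(w)\ge\loss(w^0)+\kappa$.
\end{claim}

So $w^0$ is a spurious local minimum for exchanges of up to $d$ variables, and the
constant in Claim~\ref{claim:swap} is optimal. It remains to show that a mechanism
with memory cannot locate $T$ while it waits near $w^0$.

\begin{theorem}\label{thm:trap}
Fix $1\le d<k$ and $\mu>1/(3k-d-1)$. There is $\epsilon_0>0$ such that the following
holds for all $\epsilon\le\epsilon_0$. Suppose that an algorithm of width $k$ evolves
$\lin^k$ quasi-monotonically under $\Dists(\mu,3)$, without initialization, and that
either
\begin{enumerate}
\item it uses $\bnsel$, with any sample sizes; or
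\item it uses $\optsel$, its weights are bounded by a constant $B$, and its sample
sizes are at least $C\log n$, for a suitable $C=C(k,\mu,B)$.
\end{enumerate}
Then $gm=\Omega(n^{d+1})$. In particular, $O(n^d)$ offspring require $\Omega(n)$
generations.
\end{theorem}

\begin{proof}
Decrease $\mu$ into the range above if necessary, and let $\epsilon_0=\kappa/6$. We may
assume $gm\le n^{d+1}$.

We first choose the start. The algorithm succeeds on the ideal function $w^0$ under
the uniform distribution on $\{-1,1\}^n$. It therefore has a representation $r_0$
within Euclidean distance $\sqrt\epsilon<1/2$ of $w^0$. As $r_0$ is $k$-sparse, its
support is $S$. Under $D_T$, the covariance is at most $(1+\mu)I$ and $w^0$ is the
projection of $f$ onto the variables of $S$. Hence
$\loss(r_0)\le\loss(w^0)+(1+\mu)\epsilon$. A quasi-monotone run from $r_0$ must then
satisfy
\begin{equation}\label{eq:ceiling}
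\loss(r_j)\le\loss(w^0)+\kappa/2
\end{equation}
until it succeeds. By Claim~\ref{claim:trap}, it cannot succeed before some offspring
exposes $T$.

Choose $T$ uniformly. Define a \emph{reference run} from $r_0$, in which the offspring
not supported in $S$ are generated but are discarded before selection. This run uses
only samples of $(x_S,f(x))$, whose law does not depend on $T$. The probability that
it generates an offspring exposing $T$ within $g$ generations is thus at most
\begin{equation}\label{eq:blind}
gm\binom{k}{d+1}\Big(\frac{k}{n-k}\Big)^{d+1}.
\end{equation}
While the real and reference runs agree, give them the same offspring and the same
sample. Call a generation \emph{consistent} if the members of the real pool that are
supported in $S$ form exactly the reference pool. In such a generation we couple the
choices so that the survivors agree whenever the real survivor is supported in $S$.
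In case 2, Hoeffding's inequality lets us assume that all estimates in the real run
are within $\kappa/5$, at a cost of $o(1)$ in probability.

Consider a generation that begins with the runs in agreement, in which no offspring
exposes $T$, and whose real survivor satisfies~(\ref{eq:ceiling}). By
Claim~\ref{claim:trap}, that survivor is supported in $S$. We check that the
generation is consistent. Under $\bnsel$, if the survivor is beneficial, both runs
select among their beneficial offspring. If it is neutral, neither run has a
beneficial offspring, and both select among their neutral ones. Under $\optsel$, an
offspring not supported in $S$ has empirical loss at least $\loss(w^0)+4\kappa/5$,
while the survivor has at most $\loss(w^0)+7\kappa/10$. The least empirical loss is
therefore the same in both runs. So in either case the generation is consistent, and
the runs continue to agree.

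It follows that, in a successful quasi-monotone run, the first offspring to expose
$T$ is also generated by the reference run. Hence~(\ref{eq:blind}) is at least
$1-\epsilon-o(1)$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The three hypotheses of Angelino and Kanade's theorem play different roles.
Selection by optimization can be replaced by a little memory. Initialization can be
removed, but at coherence $1/(2k)$ this means giving up monotonicity or searching
almost exhaustively. The coherence bound cannot be raised to $1/(2k-1)$, even if the
width is allowed to be an arbitrary function of $k$, without $\Omega(n^k)$ offspring.

Our results leave open the single point $\mu=1/(3k-d-1)$ for quasi-monotone
evolution, and the case of very small samples under $\optsel$ in
Theorem~\ref{thm:trap}. We also do not know whether the factor exponential in $k$ in
Theorem~\ref{thm:swap} is needed. A broader question is how the monotone threshold
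depends on the width. Spare variables give a mutator room to explore, but they also
create more starting points from which it must escape.

\appendix
\section{Omitted Proofs}

\subsection{Proofs from Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Since $\norm{e^i}\le1$, every vector $u$ has $\norm u\le|u|_1$. Thus $\norm{f-w}\le2k$
and
\[ |\loss(w)-\loss(w')|\le(\norm{f-w}+\norm{f-w'})\norm{w-w'}\le4k|w-w'|_1. \]
The squared error on one example lies in $[0,4k^2G^2]$, and each sample is drawn after
the offspring are fixed. Part 2 follows from Hoeffding's inequality and a union bound
over $g(m+1)$ estimates.
\end{proof}

\subsection{Proofs from Section~\ref{sec:below}}

\begin{proof}[Proof of Claim~\ref{claim:greedy}]
Let $h=f-b$, which is supported in $\NZ(f)$. Let $i$ maximize $|h_i|\norm{e^i}$, and
call the maximum $a$. By the triangle inequality, $a\ge\sqrt\epsilon/k$. Put
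$c=1-(k-1)\mu\in(0,1]$. Incoherence gives $h_i\ip{e^i}{h}\ge ca^2$. The vector
$b^*=b+ch_ie^i$ therefore has $\loss(b^*)\le\loss(b)-c^2a^2$. It lies coordinatewise
between $b$ and $f$, so rounding its $i$th coordinate gives a member of $N(b)$, at a
cost of at most $\beta$ in loss. Since $c^2-(k\mu)^2=\delta(1+\mu)$ and
$\delta a^2\ge4\beta$,
\[ \min_{N(b)}\loss\le\loss(b)-(k\mu a)^2-3\beta. \]
Hence $\loss(w)\le\loss(b)-(k\mu a)^2-\beta$.

For $j\notin\NZ(f)$ we have $|\ip{e^j}{h}|\le k\mu a\norm{e^j}$, so
$\loss(b+\gamma e^j)\ge\loss(b)-(k\mu a)^2$ for all real $\gamma$. Thus $w$ is not of
this form, and its support lies in $\NZ(f)$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:at}}

\begin{proof}[Proof of Claim~\ref{claim:instance}]
All variables in~(\ref{eq:example}) have mean zero. An active variable has variance
$\mu+2k\mu(1-1/k)=1$. Two active variables have covariance $\mu-2\mu=-\mu$ if they
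share a block, and $\mu$ otherwise. An inactive variable is a sign independent of all
the others. Also $|x_i|\le\sqrt{1/3}+2\sqrt{4/3}<3$.

Now let $w$ avoid $T$, and let $W$ be the sum of its weights on active variables. A
block other than $T$, with active set $A$, contributes to the loss through its signs
$\xi$ the amount
\[
2k\mu\Big(\sum_{i\in A}w_i^2-\frac1k\Big(\sum_{i\in A}w_i\Big)^2\Big)
\ge2\mu(k-d)\sum_{i\in A}w_i^2 .
\]
The sign $z$ contributes $\mu(k-W)^2$. By the Cauchy--Schwarz inequality, and then
minimizing over $W$,
\[
\loss(w)\ge\mu(k-W)^2+\frac{2\mu(k-d)W^2}{K}
\ge\frac{2\mu k^2(k-d)}{K+2(k-d)}>\frac{k(k-d)}{K+2k}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:transfer}]
Call a representation \emph{clean} if its support avoids $T$. In a given generation
and at a given sample size, a clean representation has the same empirical loss in all
the runs. We use one property that the two selection rules share. An offspring is in
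the pool exactly when its empirical loss lies in a certain \emph{window}, and this
window is determined by the tolerance and the empirical losses of the parent and the
leader. (For $\bnsel$, note that a beneficial offspring exists exactly when the leader
is beneficial.)

We prove part 1 by induction. Suppose the two runs have the same clean parent. They
then have the same ordered offspring, tolerance and sample size. If both leaders are
clean, each is the first clean offspring of least empirical loss. The leaders
therefore coincide, and so do the windows. If neither survivor meets $T$, then each run
chooses the first clean offspring in this window, and fails if there is none.

For part 2, the case $j=0$ is immediate, so let $j\ge1$. Let $w$ be the planted run's
leader in generation $j$ if that leader meets $T$, and its survivor otherwise. Then $w$
meets $T$ but does not expose it. Choose a $d$-set $A$ containing the positions of
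$\NZ(w)\cap T$, and suppose that $\mathcal R_A$ does not notice $T$ by generation $j$. By
part 1, $\mathcal R_A$ and the planted run have the same parent and offspring in
generation $j$. By~(\ref{eq:example}), their samples agree on $y$ and on every
variable used by $w$. So $w$ has the same empirical loss in both.

If $w$ is the planted leader, it precedes every clean offspring when offspring are
ranked by empirical loss and then by position. This also holds in $\mathcal R_A$, whose
leader therefore meets $T$, a contradiction. Otherwise both leaders are clean and the
windows coincide. Then $w$ is in the pool of $\mathcal R_A$ and is listed before every
clean member of that pool. The survivor of $\mathcal R_A$ therefore meets $T$, again a
contradiction.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:expose}]
Fix the coins for mutation and ordering. The offspring of the first $g$ generations
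are then determined by the positions of the survivors. Allowing for failure, there are
at most $(m+1)^g$ sequences of positions. Each gives a family of at most $gm$ supports,
of size at most $K$, and this collection of families does not depend on the partition.

Fix one family and any $q\le M/2$ block indices, and reveal these blocks one at a time.
Each is a uniform $k$-subset of at least $n/2$ remaining variables. It is therefore
exposed by the family with conditional probability at most $\pi$. Thus the family
exposes at least $q$ blocks with probability at most
$\binom Mq\pi^q\le(eM\pi/q)^q$. Take
\[ q=\lceil e^2M\pi+g\ln(m+1)+\ln M\rceil. \]
If $q\le M/2$, the probability that any of the families exposes $q$ blocks is at most
$(m+1)^ge^{-q}\le1/M$. This covers the family that the null run actually produces.
Since $T$ is a uniform block chosen independently, it is exposed with probability at
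most $(q+1)/M\le2q/M$. If $q>M/2$, the bound $2q/M$ holds trivially.
\end{proof}

\subsection{Proofs from Section~\ref{sec:swap}}

\begin{proof}[Proof of Claim~\ref{claim:swap}]
We may assume $\mu>0$, since otherwise $w'=w$ will do. Let $T\supseteq\NZ(f)$ have size
$k$, and put $A=T\setminus S$. If $|A|\le d$, take $w'=f$. Assume from now on that
$|A|=|S\setminus T|>d$. Define
\[
h=f-w,\quad v_i=|h_i|\norm{e^i},\quad H=\sum_iv_i,\quad
\theta=\nu H,\quad\eta=d/k,\quad\lambda=(1-\eta)\theta .
\]
The vector $v$ is supported in $S\cup A$, and $H^2\ge\loss(w)$.

Let $I$ consist of the $d$ elements of $A$ with the largest $v_i$, and let $J$ be any
$d$ elements of $S\setminus T$. Set $h_i'=c_ih_i$ and $v_i'=c_iv_i$, with multipliers
$c_i\in[0,1]$ chosen as follows. On $J$, take $c_i=0$. On $I\cup(S\setminus J)$, choose
$c_i$ so that $v_i'=\min\{v_i,\lambda\}$. Elsewhere, take $c_i=1$. The vector $w'=f-h'$
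is supported in $I\cup(S\setminus J)$ and lies coordinatewise between $w$ and $f$. So
$w'\in\lin^k$, and it has at most $d$ variables outside $S$.

Let $H'=\sum_iv_i'$. Because $1-c_ic_j\ge0$, we can apply incoherence to each term:
\begin{align*}
\loss(w)-\loss(w')&=\sum_{i,j}(1-c_ic_j)h_ih_j\ip{e^i}{e^j}\\
&\ge\sum_i\big(v_i^2-(v_i')^2\big)-\mu\sum_{i\ne j}(v_iv_j-v_i'v_j')=(1+\mu)\Gamma,
\end{align*}
where $\Gamma=\sum_i(v_i^2-(v_i')^2)-\nu H^2+\nu(H')^2$. Completing squares gives
\[
\nu(H')^2\ge2\lambda H'-\lambda^2/\nu,\qquad
\nu H^2=2\lambda H-\lambda^2/\nu+\eta^2\theta^2/\nu .
\]
Writing $z_+=\max\{z,0\}$, we obtain
\begin{align*}
\Gamma&\ge\sum_i\big((v_i-\lambda)^2-(v_i'-\lambda)^2\big)-\eta^2\theta^2/\nu\\
&\ge\sum_{i\in S\cup I}(v_i-\lambda)_+^2-d\lambda^2-\eta^2\theta^2/\nu .
\end{align*}
Indeed, the summand in the first line equals $(v_i-\lambda)_+^2$ on
$I\cup(S\setminus J)$, equals $(v_i-\lambda)^2-\lambda^2$ on $J$, and vanishes elsewhere.

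For $b\ge0$ and all real $z$, we have $z_+^2\ge2bz-b^2$. Apply this with $b=\eta\theta$
on $S$ and with $b=\theta$ on $I$. By the choice of $I$, we have
$\sum_Iv_i\ge\eta\sum_Av_i$. Using $k\eta=d$,
\[
\sum_{i\in S\cup I}(v_i-\lambda)_+^2
\ge2\eta\theta H-4d\lambda\theta-d\eta\theta^2-d\theta^2 .
\]
Substituting $H=\theta/\nu$ and $\lambda=(1-\eta)\theta$,
\begin{align*}
\Gamma&\ge\theta^2\Big(\frac{2\eta-\eta^2}{\nu}
-d\big(4(1-\eta)+\eta+1+(1-\eta)^2\big)\Big)\\
&=\theta^2\Big(\frac{\eta(2-\eta)}{\nu}-k\eta(2-\eta)(3-\eta)\Big)
=\theta^2\eta(2-\eta)\Big(\frac1\nu-(3k-d)\Big).
\end{align*}
Finally, $(1+\mu)(1-(3k-d)\nu)=\delta$. Therefore
\[ \loss(w)-\loss(w')\ge\eta(2-\eta)\nu\delta H^2\ge\eta\nu\delta\,\loss(w). \qedhere \]
\end{proof}

\subsection{Proofs from Section~\ref{sec:trap}}

\begin{proof}[Proof of Claim~\ref{claim:trap}]
For $i\in S\cup T$, let $u_i=\sigma_i(f_i-w_i)$. Then
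\[
\loss(w)=(1+\mu)\Big(\sum_iu_i^2-\nu\Big(\sum_iu_i\Big)^2\Big)
+\sum_{i\notin S\cup T}w_i^2 .
\]
Suppose that $w$ is allowed $\ell\le k$ variables of $S\cup T$, of which $q$ are in $T$.
Then $\ell$ coordinates of $u$ are free, $k-q$ equal $1$, and the rest equal $0$. As
$\ell\nu<1$, the first term is strictly convex in the free coordinates. It is minimized
when all of them equal $\nu(k-q)/(1-\ell\nu)$, and its minimum is
\[ F(q,\ell)=(1+\mu)\Big(k-q-\frac{\nu(k-q)^2}{1-\ell\nu}\Big), \]
which is non-increasing in $\ell$. The case $q=0$, $\ell=k$ shows that $w^0$ is optimal
on $S$, with
\[ \loss(w^0)=F(0,k)=\frac{k\,(1-(2k-1)\mu)}{1-k\nu}\ge\kappa . \]
If $1\le q\le d$, then
\[
\loss(w)-\loss(w^0)\ge F(q,k)-F(0,k)=\frac{q\,((3k-q-1)\mu-1)}{1-k\nu}\ge\kappa .
\]
If $q=0$ and $w$ is not supported in $S$, then it uses at most $k-1$ variables of $S$, and
\[
\loss(w)-\loss(w^0)\ge F(0,k-1)-F(0,k)
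=\frac{(1+\mu)(k\nu)^2}{(1-k\nu)(1-(k-1)\nu)}\ge\frac19\ge\kappa . \qedhere
\]
\end{proof}

\end{document}
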